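# Monte Carlo Planning with Discontinuous Belief Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the planner ρ-POMCP(β) assumes a continuous belief-dependent reward, although its motivating example is a threshold. We determine what this planner does when the reward is only piecewise continuous. Its value estimates may oscillate forever. Yet, as soon as each descent carries one extra particle, the search concentrates on the optimal actions for an explicit *lower envelope* of the reward. Almost surely, any other action is selected at most $\log t\,(\log\log t)^{O(1)}$ times in $t$ visits. The planner therefore solves exactly those rewards that equal their envelope, and these include the original threshold. The extra particle is necessary: without it, the same threshold can make the planner settle on a wrong action with probability one.

## 1 INTRODUCTION

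Thomas, Hutin and Buffet [1] proposed ρ-POMCP(β) to plan with rewards that depend on the belief. Each descent of this tree search follows a simulated state together with β extra particles. Rewards are evaluated on the particles accumulated in the nodes. Their leading example pays an agent for locating a museum visitor $X$ with enough certainty:

$$f(b)=\mathbf 1\{\|b_X\|_\infty>\alpha\},\qquad \alpha=0.8. \tag{1}$$

Their convergence theorem assumes continuity and does not cover (1). If a node's belief lies on the threshold, its estimate crosses the threshold infinitely often, and the estimated reward has no limit. We thus ask: *which problem does ρ-POMCP(β) solve when the reward is discontinuous, and does the answer depend on β?*

We show that (i) for every β ≥ 1, it solves the problem in which the reward is replaced by its lower envelope; (ii) this envelope leaves (1) unchanged; and (iii) for β = 0, the planner can fail on (1) almost surely.

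Two mechanisms explain this. First, UCB1 keeps sampling an overestimated action until its estimate drops, and then leaves it almost untouched. Second, the extra particles give each node some noise of its own, so that all the estimates in a subtree can drop at the same time.

Section 2 reviews earlier guarantees and Sec. 3 fixes the setting. Sec. 4 proves the main theorem. Sec. 5 applies it to thresholds, treats β = 0, and shows that beliefs close to a threshold behave like exact ties for an exponentially long time.

## 2 RELATED WORK

Araya-López et al. [2] introduced ρ-POMDPs and solved them for convex rewards. Fehr et al. [3] addressed Lipschitz rewards. Bargiacchi [4] adapted POMCP [5] to this framework, which gives the case β = 0. Thomas et al. [1] added the extra particles. Their guarantee is the same for all β, and their evidence in favour of β > 0 is experimental.

Later analyses do not address discontinuous belief rewards. The bounds of Lim et al. [6] and the finite-time guarantees of Kong and Indelman [7] concern state-dependent rewards. Benchetrit et al. [8] prove that the beliefs of their ρ-POMDP solver keep being refined, and leave its convergence open. The guarantees in [1, 6, 7] go through accurate value estimates, which are not available here.

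For bandits, Cassel, Mannor and Zeevi [9] study rewards that are functionals of an empirical distribution. They use a limit inferior as a performance criterion and examine some discontinuous examples, but their general regret theorem assumes a modulus of continuity.

The fact that adaptive sampling corrects overestimates and preserves underestimates is known as the *hot stove effect* [10], and as the negative bias of bandit sample means [11]. We show that, at a discontinuity, this effect determines the limiting behaviour of a whole search tree. Our proof also uses the exchangeability argument behind conditional particle filters [12], and standard change-of-measure and drift arguments.

## 3 BACKGROUND

### 3.1 ρ-POMDPs

States, actions and observations form finite sets. Action $a$ in state $s$ produces the pair $(s',z)$ with probability $P_{a,z}(s,s')$. The initial belief is $b_0$ and the discount factor is $\gamma\in(0,1]$.

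As in the proof of [1], we work on a fully expanded tree of finite depth. Its nodes are the histories $h$ of positive probability, with depth $|h|$ and exact belief $b_h$. The available actions may depend on $h$. We write $\mathcal T(ha)$ for the set of nodes below the action node $ha$.

Rewards have the form

$$\rho(b,a,b')=r(b,a,b')+f(b'),$$

where $r$ is continuous and $f$ is bounded. Sec. 4.5 covers the case where $f$ is evaluated on $b$ instead of $b'$.

### 3.2 ρ-POMCP(β)

**Descents.** A descent carries a trajectory state $s$ and a *small bag* $\mu$, viewed as a probability vector. At the root, $\mu$ is the empirical distribution of β + 1 independent draws from $b_0$, the first of which is $s$. At node $h$, the planner selects an action maximizing

$$V(ha)+c\sqrt{\log N(h)/N(ha)},$$

where $c>0$ and $N$ counts visits. Untried actions come first, and ties are broken in a fixed order.

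It then draws $(s',z)$ from $s$. The next small bag contains $s'$ and β extra particles, generated independently in one of two ways.

- *Rejection sampling.* Draw $\tilde s\sim\mu$ and simulate $(\tilde s',\tilde z)$, repeating both steps until $\tilde z=z$. All particles have equal weights.
- *Importance sampling.* Draw $\tilde s\sim\mu$, simulate $\tilde s'$, and give it weight $P(z\mid\tilde s,a,\tilde s')$. The state $s'$ has weight $P(z\mid s,a,s')$.

The *cumulative bag* $B(h)$ is the average of the small bags delivered to $h$. Its value after $j$ visits is $B_j(h)$.

**Values.** The $j$-th visit of $g=haz$ yields the reward $R_j(g)=\rho(B(h),a,B_j(g))$. The value $V(ha)$ is the average discounted return. After $m$ selections of $ha$, it equals

$$V_m(ha)=\frac1m\sum_{g\in\mathcal T(ha)}\gamma^{|g|-|h|-1}\,W(g),\qquad W(g)=\sum_{j\le N(g)}R_j(g). \tag{2}$$

When stopped, the planner returns a root action of largest value.

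**Normalization.** We include $s$ in the root bag and give every small bag total mass one. The pseudo-code of [1] leaves $s$ out at the root, and the paper accumulates raw importance weights. That version is biased.

To see this, take two equiprobable static states, a sensor that is right with probability $3/4$, and β = 1. After one observation, the trajectory state contributes expected weights $(9/16,1/16)$, and the extra particle contributes $(6/16,2/16)$. The estimate tends to $5/6$ instead of $3/4$. Lemma 2 shows that our conventions give the unbiasedness intended in [1].

## 4 ρ-POMCP(β) FOR DISCONTINUOUS REWARDS

### 4.1 The lower envelope

An estimate of a belief $b$ can only deviate from it within the space

$$E_b=\Big\{v:\ \textstyle\sum_s v(s)=0,\ \ v(s)=0\text{ whenever }b(s)=0\Big\}.$$

We call $f$ *piecewise continuous* if every belief $b$ has the following property. There are finitely many real-analytic functions $\psi_i$ on a neighbourhood of $0$ in $E_b$ such that $v\mapsto f(b+v)$ is uniformly continuous on each *cell*. A cell is a set obtained by prescribing the sign ($-$, $0$ or $+$) of every $\psi_i$.

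This class contains the continuous functions and the thresholds on probabilities, entropies and mutual informations. It is closed under sums, products, minima and maxima.

The *lower envelope* of $f$ is

$$f_-(b)=\operatorname*{ess\,inf}_{u\in E_b}\ \lim_{x\downarrow0}f(b+xu),$$

with $f_-(b)=f(b)$ if $E_b=\{0\}$. It is the lowest value approached along a set of directions of positive Lebesgue measure. It equals $f(b)$ wherever $f$ is continuous. It can exceed $f(b)$, because it ignores dips of $f$ on thin sets.

**Lemma 1.** *Let $f$ be piecewise continuous, $b$ a belief and $\eta>0$. Then $f_-(b)$ is well defined, and:*

*(a) there are $u\in E_b$ and $\kappa>0$ such that $f(b+xw)\le f_-(b)+\eta$ whenever $w\in E_b$, $|w-u|\le\kappa$ and $0<x\le\kappa$;*

*(b) there are a constant $K$ and finitely many nonzero homogeneous polynomials $p_i$ on $E_b$ such that every small enough $v$ with $f(b+v)<f_-(b)-\eta$ satisfies $|p_i(v)|\le K|v|^{1+\deg p_i}$ for some $i$.*

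*Proof.* The case $E_b=\{0\}$ is trivial. Otherwise, discard the $\psi_i$ that vanish identically near $0$. Let $p_i$ be the first nonzero homogeneous term in the Taylor series of $\psi_i$. Near $0$,

$$|\psi_i(v)-p_i(v)|\le K|v|^{1+\deg p_i}.$$

Call $u$ generic if no $p_i(u)$ is zero, and let $\sigma(u)$ list the signs of these numbers. For $w$ near a generic $u$ and small $x>0$, the point $xw$ lies in the cell with signs $\sigma(u)$. By uniform continuity, $f(b+\cdot)$ has a limit $\ell_{\sigma(u)}$ at $0$ along that cell.

Almost every direction is generic, and each of the finitely many sign lists $\sigma(u)$ occurs on an open set. Hence $f_-(b)=\min_u\ell_{\sigma(u)}$, and a minimizing $u$ gives (a).

If $v$ violates all the inequalities in (b), then it is generic and lies in the cell $\sigma(v)$. For small $v$, this gives $f(b+v)\ge\ell_{\sigma(v)}-\eta\ge f_-(b)-\eta$. □

### 4.2 Small bags

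**Lemma 2.** *For every β ≥ 0, each node $g$ is almost surely visited infinitely often. The small bags delivered to $g$ are i.i.d. with mean $b_g$.*

*Proof.* Consider a node visited infinitely often. Values are bounded, so an action with a bounded count would eventually have a larger index than all actions with unbounded counts. Thus every action is selected infinitely often, and every possible observation follows it infinitely often. Induction on depth gives the first claim.

The action chosen at each node is determined before a descent starts. Given earlier descents, and given that the current one reaches $g$, its bag at $g$ therefore has a fixed law. This proves that the bags are i.i.d.

For the mean, we show by induction that $s$ has law $\mu$ given the history and the small bags seen so far in the descent. This holds at the root by symmetry.

With rejection sampling, given $z$, the state $s'$ and the extra particles are i.i.d. from the Bayes update of $\mu$. Symmetry applies again.

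With importance sampling, let $e_0=(s,s')$, and let $e_1,\dots,e_\beta$ be the extra transitions. They are i.i.d. with some law $\nu$, and $(e_0,\dots,e_\beta,z)$ has probability $P(z\mid e_0,a)\prod_i\nu(e_i)$. Given $z$ and the unordered list of transitions, $e_0$ is thus drawn from the list in proportion to the weights. This completes the induction. Taking expectations given the history yields the mean $b_g$. □

Fix an action node $ha$. For a descent through $ha$ and $g\in\mathcal T(ha)$, let $I_g$ indicate a visit of $g$. Let $\xi_g=I_g(\mu_g-b_g)\in E_{b_g}$ be the error of the small bag delivered there, and let $\xi=(\xi_g)_g$.

If the descent follows a deterministic policy $\pi$ below $ha$, then $(I,\xi)$ has a finitely supported law $\mathbb P_\pi$. By Lemma 2, $\mathbb E_\pi\xi=0$. The next lemma is the only source of the condition β ≥ 1.

**Lemma 3.** *Let β ≥ 1. Under $\mathbb P_\pi$, the covariance of $\xi$ is nonsingular on the product of the spaces $E_{b_g}$ over the nodes that $\pi$ can reach. Consequently, for any vectors $u_g\in E_{b_g}$, there is a linear function $\varphi_\pi$ of $\xi$ such that*

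$$\mathbb E_\pi\varphi_\pi=0,\qquad \mathbb E_\pi[\varphi_\pi\,\xi_g]=\mathbb E_\pi[I_g]\,u_g\quad\text{for all }g\in\mathcal T(ha). \tag{3}$$

*Proof.* Suppose that $\sum_g\langle\lambda_g,\xi_g\rangle=0$ almost surely, where the sum runs over reachable nodes and the $\lambda_g\in E_{b_g}$ are not all zero. Take a deepest $g$ with $\lambda_g\ne0$. Its coordinates sum to zero, so $\lambda_g(x)\ne\lambda_g(y)$ for two states $x,y$ in the support of $b_g$. Choose two state paths from the root, both compatible with the history $g$, that end in $x$ and $y$.

Consider two descents in which the trajectory state follows the path to $x$.

- In the first, all extra particles follow the path to $y$.
- In the second, they follow that path until the last step, at which they copy the transition of the trajectory state.

Both descents have positive probability under either sampling scheme. They deliver the same bags above $g$, and nodes below $g$ do not contribute to the sum. At $g$, the first delivers a strict mixture of $x$ and $y$, while the second delivers the point mass at $x$. The sum therefore takes two different values, a contradiction.

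Let $\Sigma$ be the covariance and $\bar u=(\mathbb E_\pi[I_g]u_g)_g$. Then $\varphi_\pi=\langle\Sigma^{-1}\bar u,\xi\rangle$ satisfies (3). For unreachable nodes, both sides vanish. □

### 4.3 Cumulative bags

For the rest of Sec. 4, β ≥ 1 and $f$ is piecewise continuous. We first show that averaged rewards do not fall below the envelope. We use two published estimates.

- (Zhai [13].) Let $Y_j$ be $j^{-1/2}$ times a sum of $j$ i.i.d. bounded centred vectors. It can be coupled with a centred Gaussian vector $G$ of the same covariance so that $\mathbb E|Y_j-G|^2=O(j^{-1}\log^2j)$.
- (Carbery and Wright [14].) For a nondegenerate Gaussian vector $G$ and a fixed polynomial $p$ of degree $d\ge1$, we have $\mathbb P(|p(G)|\le x)=O(x^{1/d})$.

**Lemma 4.** *For every non-root node $g$, almost surely,*
$$\liminf_n\frac1n\sum_{j\le n}f(B_j(g))\ge f_-(b_g).$$

*Proof.* Assume $E_{b_g}\neq\{0\}$, fix $\eta>0$, and set $Y_j=\sqrt j\,(B_j(g)-b_g)$. By Hoeffding's inequality and Borel–Cantelli, $|Y_j|\le\log j$ for all large $j$. By Lemma 1(b), for large $j$, the inequality $f(B_j(g))<f_-(b_g)-\eta$ then implies the event

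$$F_j=\{|Y_j|\le\log j,\ |p(Y_j)|\le j^{-1/4}\}$$

for one of finitely many polynomials $p$. If $p$ is constant, $F_j$ is eventually empty. Let $p$ have degree $d\ge1$.

Couple $Y_j$ with $G$, which is nondegenerate by Lemma 3. The event $|Y_j-G|>j^{-1/4}$ has probability $O(j^{-1/2}\log^2j)$. Outside this event, $F_j$ implies $|p(G)|\le j^{-1/5}$ for large $j$. Hence $\mathbb P(F_j)=O(j^{-1/(5d)})$.

It follows that $\sum_j\mathbf 1_{F_j}/j$ is almost surely finite. By Kronecker's lemma, the indices at which $F_j$ occurs have density zero. Since $f$ is bounded and $\eta$ is arbitrary, the result follows. □

We now show that all the nodes of a subtree regularly come down to the envelope together. Number the descents through $ha$ by $k=1,2,\dots$, and let $N_k(g)$ be the count of $g$ after $k$ of them. Given $\eta\in(0,1)$, call an integer $m$ *low* if

$$f(B_j(g))\le f_-(b_g)+\eta\quad\text{for all }g\in\mathcal T(ha)\text{ and all }j\text{ with }\eta m\le j\le N_m(g).$$

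**Lemma 5.** *Let $L=\lceil2/\eta\rceil$. There is $\zeta\in(0,1)$ such that, for all large $i$ and all $J\ge1$,*
$$\mathbb P(\text{none of }L^{i+1},\dots,L^{i+J}\text{ is low})\le2\zeta^J.$$

*Proof.* Let $\mathcal F_k$ describe the run up to the end of the $k$-th descent through $ha$. The policy $\pi_k$ used below $ha$ by that descent is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the pair $(I^k,\xi^k)$ has law $\mathbb P_{\pi_k}$.

Thus $M_k=\xi^1+\dots+\xi^k$ is a martingale, and the cumulative bag of $g$ equals $b_g+M_k(g)/N_k(g)$. Choose $K_0\ge1$ with $|\xi|^2\le K_0$, and put $U_i=|M_{L^i}|^2/L^i$. Then

$$\mathbb EU_i\le K_0,\qquad\mathbb E[U_{i+1}\mid\mathcal F_{L^i}]\le U_i/2+K_0. \tag{4}$$

**Step 1: one scale.** Let $n=L^i$ and $m=Ln$, so that $n\le\eta m/2$. Condition on $\mathcal F_n$ and assume $U_i\le4K_0$. We show that, for large $i$, the integer $m$ is low with probability at least a constant $q>0$.

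Take the vectors $u=(u_g)_g$ and a common $\kappa$ from Lemma 1(a). Take $\varphi_\pi$ from Lemma 3, and let $\Phi$ bound $|\varphi_\pi|$ over the finitely many policies and outcomes. Set

$$A=\frac{12\sqrt{K_0}}{\eta\kappa},\qquad\theta=\frac A{\sqrt m},\qquad\Lambda=\prod_{k=n+1}^m\big(1+\theta\varphi_{\pi_k}(\xi^k)\big).$$

For large $m$, the variable $\Lambda$ is the density of a probability $\tilde{\mathbb P}$, and

$$\mathbb E\Lambda^2\le(1+\theta^2\Phi^2)^m\le e^{A^2\Phi^2}.$$

Consider the increments $(\xi^k_g-\theta I_g^ku_g)_g$. Their norm is at most $2\sqrt{K_0}$ for large $m$. By (3), their conditional mean under $\tilde{\mathbb P}$ is

$$\big(-\theta^2\,\mathbb E_{\pi_k}[\varphi_{\pi_k}I_g]\,u_g\big)_g.$$

The norms of these means add up to at most $A^2\Phi|u|$, which is below $\sqrt{K_0m}$ for large $m$. By Doob's inequality, the centred partial sums stay within $3\sqrt{K_0m}$ with $\tilde{\mathbb P}$-probability at least $5/9$. Also, $|M_n|\le2\sqrt{K_0m}$. With $\tilde{\mathbb P}$-probability at least $1/2$, we therefore have

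$$\big|M_k(g)-\theta\,(N_k(g)-N_n(g))\,u_g\big|\le6\sqrt{K_0m}\quad\text{for all }g\text{ and }n\le k\le m. \tag{5}$$

Assume (5), and let $\eta m\le j\le N_m(g)$. Then $j=N_k(g)$ for some $k\in(n,m]$. The number $\omega=\theta(j-N_n(g))$ satisfies

$$\omega\ge\theta\eta m/2=6\sqrt{K_0m}/\kappa.$$

So $w=M_k(g)/\omega$ is within $\kappa$ of $u_g$. Moreover, $B_j(g)=b_g+(\omega/j)w$, where $0<\omega/j\le\theta\le\kappa$ for large $m$. By Lemma 1(a), $m$ is low.

Cauchy–Schwarz now gives $1/4\le\mathbb E[\Lambda^2]\,\mathbb P(m\text{ is low})$. We may take $q=e^{-A^2\Phi^2}/4$.

**Step 2: successive scales.** Put $Z_i=1+qU_i/(2K_0)$ and $\zeta=(2+3q)/(2+4q)$. We claim that

$$\mathbb E\big[Z_{i+1}\mathbf 1\{L^{i+1}\text{ is not low}\}\mid\mathcal F_{L^i}\big]\le\zeta Z_i.$$

If $U_i\le4K_0$, then Step 1 and (4) bound the left side by

$$1-\frac q2+\frac{Z_i-1}2\le\Big(1-\frac q2\Big)Z_i\le\zeta Z_i.$$

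If $U_i>4K_0$, then (4) bounds it by $1+\frac34(Z_i-1)$. This is at most $\zeta Z_i$ because $Z_i-1>2q$.

Iterating the claim proves the lemma, since $Z_{i+J}\ge1$ and $\mathbb EZ_i\le2$. □

### 4.4 Asymptotic behaviour

Let $Q_-(ha)$ and $V_-(h)$ be the optimal values for the reward $\rho_-=r+f_-$. The *gap* of an action is $\Delta(ha)=V_-(h)-Q_-(ha)$.

**Theorem 1.** *Let β ≥ 1, $c>0$, and let $f$ be piecewise continuous. There is a constant $C$, depending on the problem and on these parameters, such that the following hold.*

*(i) For every action node, $\liminf_mV_m(ha)=Q_-(ha)$ almost surely.*

*(ii) Let $\Delta(ha)>0$, and let $n_t$ count the selections of $a$ during the first $t$ visits of $h$. Then $n_t/\log t$ is bounded in probability. Almost surely, for all large $t$,*
$$n_t\le\log t\,(\log\log t)^C.$$

*(iii) Almost surely, the returned root action is optimal for $\rho_-$ at all but $O(\log t\,(\log\log t)^C)$ of the budgets $1,\dots,t$.*

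*Proof.* For $g=h'a'z$, write $\rho_-(g)=\rho_-(b_{h'},a',b_g)$. Consider a descent through $ha$. By Bellman's equations, its discounted return for $\rho_-$, plus the discounted gaps of its later actions, has conditional mean $Q_-(ha)$. The strong law for bounded martingale differences gives, almost surely,

$$\frac1m\sum_g\gamma^{|g|-|h|-1}N_m(g)\rho_-(g)=Q_-(ha)-\frac1m\sum_{g,a'}\gamma^{|g|-|h|}N_m(ga')\Delta(ga')+o(1), \tag{6}$$

where $g$ ranges over $\mathcal T(ha)$. By Lemma 2 and continuity, the $r$-part of $R_j(g)$ converges to its exact value.

**Upper bound.** At low integers $m$,

$$W(g)\le N_m(g)\rho_-(g)+(1+2\|f\|_\infty)\eta m+o(m). \tag{7}$$

Gaps are nonnegative. Given $\epsilon>0$, equations (2), (6) and (7) thus allow us to choose $\eta$ so that, almost surely,

$$V_m(ha)\le Q_-(ha)+\epsilon\quad\text{for all large low }m. \tag{8}$$

Apply Lemma 5 with $J=\lceil2\log i/\log(1/\zeta)\rceil$, and then Borel–Cantelli. Taking $i=\lfloor\log_Ln\rfloor$, we obtain a constant $C'$ such that, almost surely,

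$$\text{for all large }n,\text{ there is a low }m\text{ with }n<m\le n(\log n)^{C'}. \tag{9}$$

In particular, $\liminf_mV_m(ha)\le Q_-(ha)$.

**Lower bound.** We prove (i) and (ii) together, from the leaves upwards. Assume that (ii) holds at all nodes below $h$. The gap term in (6) then tends to zero. By Lemma 4,

$$W(g)\ge N_m(g)\rho_-(g)-o(m). \tag{10}$$

Thus $\liminf_mV_m(ha)\ge Q_-(ha)$ for every action $a$, which proves (i) at $h$.

**Selections.** Let $\Delta=\Delta(ha)>0$, let $a^*$ have gap zero at $h$, and take $\epsilon=\Delta/3$. Almost surely, there is a finite $t_0$ such that (8) holds for all low $m\ge t_0$, and $V(ha^*)\ge V_-(h)-\Delta/3$ whenever $N(h)\ge t_0$.

Set $n=9c^2\Delta^{-2}\log t$, and let $m>\max(n,t_0)$ be low. While $N(ha)=m$ and $N(h)\le t$, the index of $a$ is strictly less than

$$Q_-(ha)+\Delta/3+\Delta/3=V_-(h)-\Delta/3.$$

The index of $a^*$ is at least this number, so $a$ is not selected. Therefore $n_t\le m$.

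Together with (9), this gives the almost sure bound in (ii). By Lemma 5, for large $t$, it also gives

$$\mathbb P(n_t>L^Jn)\le2\zeta^J+\mathbb P(t_0>n).$$

This proves boundedness in probability and completes the induction.

**Returned action.** Let $\bar n$ be the largest count, after $t$ descents, of a root action with positive gap. Suppose that such an action $a$ has the largest value at some budget up to $t$, all actions having been tried. The next selected action has an index at least that of $a$ and a value at most that of $a$. Its count is therefore at most $N(a)\le\bar n$. Each action can be selected at most $\bar n+1$ times with such a count. This proves (iii). □

Say that the planner *solves* $f$ if, in every problem with reward $r+f$, its most visited root action is almost surely optimal from some time on.

**Corollary 1.** *For β ≥ 1, ρ-POMCP(β) solves a piecewise continuous $f$ if and only if $f=f_-$.*

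*Proof.* Sufficiency follows from Theorem 1(ii). Conversely, suppose $f(b)\ne f_-(b)$, and consider a one-step problem with two actions. The first leads to belief $b$, with $r=0$. The second leads to a known state, with $r$ chosen to make its total reward $(f(b)+f_-(b))/2$. The optimal actions for $\rho$ and $\rho_-$ differ, and the search concentrates on the latter. □

### 4.5 ρ-POMCP(β) variants

The *last-reward-update* and *last-value-update* variants [1, 4] use the latest reward estimate in place of an average. In (2), they replace $W(g)$ by $N(g)R_{N(g)}(g)$. The first does so for the children of $ha$, and the second for all of $\mathcal T(ha)$.

Say that $f$ has *no thin dips* if, for every $b$ and $\eta>0$, we have $f(b+v)\ge f_-(b)-\eta$ for all small enough $v\in E_b$, including $v=0$.

**Proposition 1.** *If $f$ has no thin dips, Theorem 1 holds for both variants.*

*Proof.* Lemmas 2, 3 and 5 do not depend on how the bounded values are updated. Inequality (10) holds because $R_j(g)\ge\rho_-(g)-o(1)$. For (7), a node with $N_m(g)\ge\eta m$ has its last reward covered by the definition of a low integer. Any other node contributes an excess of at most $2\|f\|_\infty\eta m+o(m)$. The rest of the proof is unchanged. □

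The pseudo-code of [1] evaluates the reward on the node being left, and its analysis takes the root belief to be exact.

**Proposition 2.** *With this convention, running averages, and a reward $r(b,a)+f(b)$ where $f$ has no thin dips, statements (ii) and (iii) of Theorem 1 hold at the root.*

*Proof.* The term $f(b_0)$ is common to all root actions and can be dropped. The proofs of (8) and (9) for root actions are unchanged. It remains to prove $\liminf V(ha)\ge Q_-(ha)$.

We prove this from the leaves upwards, together with $\liminf\bar V(h)\ge V_-(h)$, where $\bar V(h)=\sum_aN(ha)V(ha)/N(h)$.

Each reward computed at $h$ is at least its envelope value minus $o(1)$, and the observation frequencies converge. So the second inequality at the children gives the first at $h$.

Now take an action with $N(ha)\ge\sqrt{N(h)}$. At its last selection, its index was at least $V(ha^*)\ge V_-(h)-o(1)$, and its bonus was $o(1)$. Its running average has since moved by $o(1)$. The other actions account for $o(N(h))$ visits. This gives the second inequality at $h$. □

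## 5 EXAMPLES

### 5.1 Threshold rewards

Let $0<\alpha<1$. We compute the envelope of the threshold (1), and of its version with $\ge$ in place of $>$. Both are locally constant unless $\|b_X\|_\infty=\alpha$. In that case, let $k$ values of $X$ have probability $\alpha$.

- If $k\alpha<1$, an open set of directions decreases all $k$ probabilities. Hence $f_-(b)=0$.
- If $k\alpha=1$, almost every direction increases one of them. Hence $f_-(b)=1$.

When $1/\alpha$ is not an integer, both rewards thus have the strict threshold as their envelope, and neither has thin dips. **For every β ≥ 1, ρ-POMCP(β) and both variants solve the museum reward (1).** The non-strict threshold is treated as if it were strict, and is not solved in general.

Confidentiality requirements, which also motivate [1], are covered as well. Multiply (1) by $\mathbf 1\{H(b_{X'})>H_0\}$, where $H$ is the entropy and $X'$ is a confidential variable. When $H(b_{X'})=H_0$, concavity gives a half-space of directions in which the entropy does not increase. The product therefore equals its envelope, and it is solved.

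### 5.2 Results

**Influence of β.** Consider a visitor who stays in the main hall, except at one time $\tau$ drawn uniformly from $\{2,\dots,6\}$. The state consists of $\tau$ and a clock, and it determines the location $X$. There is a single observation.

At time 0, the agent can *stop*, which pays a bonus $\gamma^5/2$ and ends the episode at time 1. It can instead *watch*, after which the episode runs until time 6 with no further choice. The reward (1), with $\alpha=4/5$, is paid after each step.

**Theorem 2.** *In this problem, stopping is the only optimal action. For β ≥ 1, almost surely, it receives all but $\log t\,(\log\log t)^{O(1)}$ of the first $t$ descents. For β = 0, almost surely, it receives $O(\log t)$ descents and is returned at only finitely many budgets. These statements also hold for both variants.*

*Proof.* The hall has probability 1 at time 1, and exactly $4/5$ at times $2,\dots,6$. So watching is worth $1$ and stopping is worth $1+\gamma^5/2$. The case β ≥ 1 follows from Theorem 1 and Proposition 1.

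Let β = 0. Among the first $m$ descents that watch, let $m_d$ have $\tau=d$. The estimated probability of the hall at time $d$ is $1-m_d/m$. Unless all five counts are equal, one of them is below $m/5$, and the corresponding node pays 1.

All five counts can be equal only if 5 divides $m$. This event then has probability

$$\frac{m!}{((m/5)!)^5\,5^m}=O(m^{-2}).$$

By Borel–Cantelli, it happens finitely often. Under each update rule, $\liminf V(\text{watch})\ge1+\gamma^5$, whereas $V(\text{stop})=1+\gamma^5/2$. Eventually, stopping is never returned. It is then selected only when its exploration bonus exceeds $\gamma^5/4$, hence $O(\log t)$ times. □

For the convention of Proposition 2, append an idle step to both branches and use the bonus $\gamma^6/2$.

With β = 0, every belief estimate in this example is unbiased and convergent. The failure comes from their dependence: the five errors sum to zero, so they cannot all be negative.

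**Values need not converge.** Let β ≥ 1 and consider a one-step problem with reward (1). Action $a$ leads to the belief $(4/5,1/5)$ and is worth 0. Another action pays $1/2$ with certainty.

Applying Theorem 1(i) to $f$ and to $-f$ gives $\liminf V_m(a)=0$ and $\limsup V_m(a)=1$. The wrong action is therefore returned infinitely often, and the exceptional budgets in Theorem 1(iii) cannot be removed.

Up to $O(1/m)$, the value $V_m(a)$ is the fraction of time that a centred random walk spends above zero. Its distribution tends to the arcsine law [15]. Splitting the budget evenly between the two actions would thus return the wrong one with probability tending to $1/2$. The correct decisions are due to the adaptivity of UCB1.

**Near ties.** Exact ties may look exceptional, but they govern nearby problems for very large budgets.

**Proposition 3.** *Under the assumptions of Theorem 1, let $a$ be a root action with positive gap. Change its state-transition probabilities, at the first step only, by at most $\delta$. Keep the same zero entries and the same probabilities $P(z\mid s,a,s')$. If $t\to\infty$ and $\delta^2\log t\to0$, then $n_t/\log t$ remains bounded in probability in the modified problems.*

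*Proof.* Record the trajectory, the observations and the retained particle transitions of each descent. The statistics of the tree are the same function of these records in both problems.

Descents that do not start with $a$ have the same conditional law in both problems. Those that start with $a$ have the same finite set of possible records. The probability of each record is a positive smooth function of the nonzero transition probabilities. Each such descent therefore contributes $O(\delta^2)$ to the Kullback–Leibler divergence between the two runs.

Stop the runs after $t$ descents or $m$ selections of $a$, whichever comes first. By the chain rule and Pinsker's inequality, their laws are within $O(\delta\sqrt m)$ in total variation. Take $m=\lceil K\log t\rceil$ with $K$ fixed, apply Theorem 1(ii), and let $K$ grow. □

For instance, change the belief in the previous example to $(4/5+\delta,\,1/5-\delta)$. Action $a$ is now optimal by a margin of $1/2$, and the reward is continuous at every belief where it is paid. Even so, $a$ receives a vanishing share of any budget $t\to\infty$ with $t=\exp(o(\delta^{-2}))$.

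## 6 DISCUSSION

For piecewise continuous rewards, ρ-POMCP(β) with β ≥ 1 optimizes the lower envelope, even when its values have no limit. This extends the guarantee of [1], at the level of decisions, to the threshold reward that motivated the algorithm. It also separates ρ-POMCP(β) from the original ρ-POMCP: one extra particle can turn almost sure failure into almost sure success.

The results are asymptotic. The constant $C$ depends on how close the covariance in Lemma 3 is to being singular, and it may be very large in deep trees. Its dependence on β and on the depth remains to be determined. Two cases are not covered: the two variants when the reward has thin dips, and rewards $\rho(b,a)$ whose discontinuities in $b$ depend on the action about to be taken.
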